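\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Sharp Uniform Rates for Brenier Potentials]{Sharp Uniform Convergence Rates for Brenier Potentials When the Target Measure Has Unbounded Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study quadratic optimal transport from a density bounded below on a convex body in $\R^n$ to targets with a bounded $p$th moment. We determine the best H\"older exponent with which the Brenier potential, in the uniform norm, depends on the target, in the distance $W_1$. On polytopes it is $\frac{p-n}{n(p-1)}$, and the corresponding estimate holds on every convex body. On domains with the inner ball property, uniform stability holds exactly when $p>\frac{n+1}{2}$, and the best exponent changes form at $p=n+1$. We also find the optimal rate for the cutoff approximation. These results improve the main theorem of Turnquist~\cite{T}, under weaker hypotheses.
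\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Before a transport problem with an unbounded target is given to a Monge-Amp\`ere solver, the target is usually replaced by a compactly supported measure. We determine how large a pointwise error this, or any other perturbation of the target, can cause in the potential.

\subsection{Brenier Potentials for a Fixed Source}

Let $n\ge2$ and let $\Omega\subset\R^n$ be compact and convex, with nonempty interior $D$. We fix a probability measure $\mu$ on $\Omega$ with density $f_\mu\ge m>0$. By the Brenier-McCann theorem~\cite{McC}, every probability measure $\nu$ on $\R^n$ equals $(\nabla\phi)_\#\mu$ for a convex function $\phi:D\to\R$, unique up to a constant. We call $\phi$ the Brenier potential of $\nu$.

We compare two potentials through the oscillation $\osc u=\sup_Du-\inf_Du$ of their difference $u$. If both have mean zero, then $\|u\|_\infty\le\osc u\le2\|u\|_\infty$. We say that $\Omega$ has the \emph{inner ball property} if it is a union of closed balls of some fixed radius $\epsilon>0$.

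\subsection{Unbounded Targets and Their Cutoffs}

Let $\nu$ have a finite $p$th moment, and let $\nu_R$ be its normalized restriction to the ball $B_R$ or the cube $[-R,R]^n$. Denote the potentials by $\phi$ and $\phi_R$. The main theorem of Turnquist~\cite[Section 4.4]{T} assumes that $p>n$, $p\ge4$, and that $f_\mu$ is also bounded above. On domains with the inner ball property, and likewise on rectangles, it gives
\begin{equation}\label{eq:old}
\|\phi-\phi_R\|_\infty\le C\|\phi-\phi_R\|_{L^1}^{\frac{p-n}{(n+1)p-n}}\le C'\,W_1(\nu,\nu_R)^{\frac{p-n}{2((n+1)p-n)}},
\end{equation}
where $W_1(\nu,\nu_R)=O(R^{1-p})$.

We prove, for any two targets $\nu_0,\nu_1$ with bounded $p$th moments and for the cutoff, respectively, that
\[
\osc(\phi_1-\phi_0)\le C\,W_1(\nu_0,\nu_1)^{\theta},\qquad \osc(\phi-\phi_R)\le CR^{-\lambda},
\]
with the following exponents (Theorems~\ref{thm:main} and~\ref{thm:cutoff}).
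\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c|c|c}
Case & $\Omega$ & $p$ & $\theta$ & $\lambda$\\ \hline
I & any convex body & $n<p<\infty$ & $\frac{p-n}{n(p-1)}$ & $\frac pn-1$\\
II & inner ball & $\frac{n+1}2<p<n+1$ & $\frac{2p-n-1}{(n+2)p-n-1}$ & $\frac{2p}{n+1}-1$\\
III & inner ball & $n+1<p<\infty$ & $\frac{p-1}{np}$ & $\frac{p-1}{n}$
\end{tabular}
\end{center}
Already in Case I, $\theta$ is more than twice the exponent of $W_1$ in~\eqref{eq:old}. We do not need $p\ge4$, an upper bound on $f_\mu$, or densities for the targets.

For bounded $f_\mu$, both exponents are optimal on every polytope in Case I, and on every admissible domain in Cases II and III. The thresholds $p>n$ and $p>\frac{n+1}2$ are optimal as well (Theorem~\ref{thm:sharp}). Thus the exponents are settled on both classes of domains treated in~\cite{T}.

\subsection{Discussion on Earlier Stability Bounds}

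The bound~\eqref{eq:old} interpolates between the estimate $\|\phi_1-\phi_0\|_{L^2}\le CW_1^{1/2}$ of Delalande and M\'erigot~\cite{DM} and Morrey's inequality, which was applied to Brenier potentials by Berman and Berndtsson~\cite{BB}. The $L^2$ theory has advanced considerably. M\'erigot~\cite{M} obtained the sharp exponent $1/4$ for maps with bounded targets, and Ruan~\cite{R} and Wang and Wang~\cite{WW} treated maps under moment conditions. For potentials, the bound $\|\phi_1-\phi_0\|_{L^2(\mu)}\le CW_2$ appears in~\cite{O} for uniform sources, and in Letrouit and Manole~\cite{LMa} for log-concave sources on convex bodies.

Interpolation loses much even when the $L^2$ bound is sharp. Take $n=2$, $p=4$ and $\mu$ uniform. Then~\eqref{eq:old} gives the cutoff rate $R^{-3/10}$, and~\cite{LMa} with Morrey's inequality gives $R^{-1/3}$. The optimal rates are $R^{-1}$ on a square and $R^{-3/2}$ on a disc. We know of no earlier sharp uniform estimate under moment conditions.

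Several of our tools are borrowed. Testing $\nu_1-\nu_0$ against a difference of conjugate potentials is the starting point of Berman~\cite{B} and of~\cite{DM}, and the latter also estimates differences of convex functions line by line. The Fenchel gap is the coercive quantity in~\cite{LN,M,R,WW}, and large slopes are split off at a threshold in~\cite{R,WW}. Deriving uniform bounds from level sets goes back to De Giorgi and, for stability of Monge-Amp\`ere equations, to Ko\l odziej~\cite{K}.

Our main step is to take the conjugates over a single connected component of a superlevel set of $\phi_1-\phi_0$. The Lipschitz constant of the test function is then at most the diameter of that component. On the other hand, a component with a large diameter has a large projection onto some hyperplane, and this forces a large Fenchel gap at slightly lower levels.

\subsection{Outline of the Paper}

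Section~\ref{sec:def} fixes notation. Section~\ref{sec:reg} shows that convexity improves on Morrey's inequality under the inner ball property. Section~\ref{sec:conv} contains the main theorem and the cutoff rates, followed by rates for inverse potentials, for maps, and in the interior. Section~\ref{sec:sharp} proves optimality, and Section~\ref{sec:concl} concludes.

\section{Definitions and Background}\label{sec:def}

We write $\|\nu\|_p=(\int|y|^pd\nu)^{1/p}$, $q=p/(p-1)$ and $d_{TV}(\nu_0,\nu_1)=\sup_A|\nu_0(A)-\nu_1(A)|$. For a unit vector $e$, $\pi_e$ is the orthogonal projection onto $e^\perp$. Lebesgue measure in the relevant dimension is denoted by $|\cdot|$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $n,p,\Omega,m$.

The exponents in the table are built from the following three.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}
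Case & $\alpha$ & $\beta$ & $\kappa$\\ \hline
I & $1-\frac np$ & $1-\frac np$ & $n$\\
II & $1-\frac{n+1}{2p}$ & $2-\frac{n+1}p$ & $n+1$\\
III & $\frac{p-1}{p+n-1}$ & $1$ & $nq$
\end{tabular}
\end{center}
In each case $0<\alpha\le\beta\le1$ and
\begin{equation}\label{eq:exp}
\kappa=q(\beta+n-1)=n-1+\frac\beta\alpha,\qquad \theta=\frac{\beta}{\kappa+\beta-1},\qquad\lambda=\frac{p\beta}\kappa .
\end{equation}

After translating and dilating the source, we fix $a>0$ such that
\[
B_{4a\sqrt n}\subset\Omega\subset B_1 .
\]
The inner ball property passes to smaller radii, so when it holds we take $\epsilon\le a$.

Finally, if $\phi$ is convex on $B_\rho(x)$ and $y\in\partial\phi(x)$, then
\begin{equation}\label{eq:grad}
|y|\le C(n)\,\rho^{-n}\int_{B_\rho(x)}|\nabla\phi| .
\end{equation}
Indeed, monotonicity gives $|\nabla\phi(z)|\ge|y|/2$ whenever $z-x$ makes an angle of at most $\pi/3$ with $y$.

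\section{Boundary Regularity of Brenier Potentials}\label{sec:reg}

We begin on a ball. The passage from second to first differences below is the classical argument of Marchaud.

\begin{lemma}\label{lem:ball}
Let $p,\alpha,\beta$ be as in Case II or III, and let $\phi$ be convex on $B_1$ with $\|\nabla\phi\|_{L^p(B_1)}\le1$. Then $|\phi(x)-\phi(z)|\le C|x-z|^\alpha$ on $B_1$. If $|x|=|z|$, then $|\phi(x)-\phi(z)|\le C|x-z|^\beta$.
\end{lemma}

\begin{proof}
By working on slightly smaller concentric balls and passing to the limit, we may assume that $\phi$ is Lipschitz. Let $G(t)$ be the supremum of $|\phi(x)-\phi(z)|$ over pairs with $|x|=|z|$ that make an angle of at most $t$. Let $H(d)$ be the supremum over pairs on a common radius with $|x-z|\le d$. Then $G\le2H(1)$, and $A:=\sup_{0<t\le1}t^{-\beta}G(t)$ is finite.

We first claim that
\begin{equation}\label{eq:H}
H(d)\le2G(r)+Cd^{1/q}r^{-(n-1)/p},\qquad 0<d,r\le1 .
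\end{equation}
By~\eqref{eq:grad}, the part of a radial segment inside $B_{1/2}$ contributes at most $Cd$. The remaining part can be rotated by any angle up to $r$ at the cost $2G(r)$. The rotated segments fill a set $V$ with $|V|\le Cdr^{n-1}$. The average variation of $\phi$ along them is at most $Cr^{1-n}\int_V|\nabla\phi|\le Cr^{1-n}|V|^{1/q}$, which proves~\eqref{eq:H}.

Take $r=\eta d^{\alpha/\beta}$ with $\eta\in(0,1)$. Since $\frac1q-\frac{(n-1)\alpha}{p\beta}=\alpha$, we obtain
\[
H(d)\le Kd^\alpha,\qquad K:=2\eta^\beta A+C\eta^{-(n-1)/p}.
\]

Next let $|x|=|z|$, with angle $\vartheta\le t\le1$, and let $z'$ be the reflection of $z$ in the line $\R x$. The midpoint of $z$ and $z'$ is $x\cos\vartheta$. By convexity, $\phi(x)\le\frac12(\phi(z)+\phi(z'))+H(t^2)$. Subtracting $\phi(z)$ gives
\[
G(t)\le\tfrac12G(2t)+H(t^2).
\]
We iterate up to the first $N$ with $2^Nt>1$:
\[
G(t)\le2^{1-N}K+K\sum_{j=0}^{N-1}2^{-j}(2^jt)^{2\alpha}\le CKt^\beta .
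\]
Here we used $2\alpha=\beta<1$ in Case II and $2\alpha>1=\beta$ in Case III. Thus $A\le CK$, with $C$ independent of $\eta$. Choosing $\eta$ small gives $A\le C$ and then $K\le C$. Both assertions follow.
\end{proof}

The next lemma lets us move from a line to any nearby parallel line with the better exponent $\beta$.

\begin{lemma}\label{lem:path}
In Cases I--III there is $r_0\in(0,a]$ such that the following hold for the potential $\phi$ of any $\nu$ with $\|\nu\|_p\le1$.
\begin{enumerate}
\item[(i)] $|\phi(x)-\phi(z)|\le C|x-z|^\alpha$ on $D$. In particular, $\phi$ extends continuously to $\Omega$.
\item[(ii)] Let $x\in D$, $|e|=1$, $|\pi_ex|\le a$, and let $\xi\in e^\perp$ with $0<|\xi|\le r_0$. There is a path $\Gamma\subset D$, independent of $\phi$, from $x$ to a point $z$ with $\pi_ez=\pi_ex+\xi$, such that $\osc_\Gamma\phi\le C|\xi|^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
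We have $\int_D|\nabla\phi|^p\le1/m$. In Case I, (i) is Morrey's inequality. For (ii), put $v=\pi_ex+a\xi/|\xi|\in D$ and take the segment from $x$ to $z=x+\frac{|\xi|}a(v-x)$. Its length is at most $2|\xi|/a$.

In Cases II and III, the set $\Omega_\epsilon=\{z:\overline{B_\epsilon(z)}\subset\Omega\}$ is compact and convex, and contains $\overline{B_{2a}}$. Let $P$ be the nearest point projection onto it. Since $\Omega$ is the closed $\epsilon$-neighborhood of $\Omega_\epsilon$, each $x\in D$ lies in the open ball $B_\epsilon(Px)\subset D$, where Lemma~\ref{lem:ball} applies.

If $|x-z|=d\le\epsilon/4$, then $|Px-Pz|\le d$. The point $x+\frac{2d}\epsilon(Px-x)$ therefore lies in $B_\epsilon(Px)\cap B_\epsilon(Pz)$, within $3d$ of both $x$ and $z$. This proves (i) for nearby points, and subdividing segments proves it in general.

For (ii), let $\rho=|x-Px|$. If $\rho\le\epsilon/2$, take $\Gamma=[x,x+\xi]$ and use~\eqref{eq:grad}, with $r_0\le\epsilon/4$. Otherwise put $N=(x-Px)/\rho$. Then $N\cdot(x-v)\ge0$ for all $v\in\Omega_\epsilon$. The choice $v=\pi_ex+aN$ gives $(x\cdot e)(N\cdot e)\ge a$, so $|N\cdot e|\ge a$. Hence, for $r_0$ depending only on $a$ and $\epsilon$, the sphere $\partial B_\rho(Px)$ contains a $C$-Lipschitz graph through $x$ over the closed $r_0$-ball about $\pi_ex$ in $e^\perp$. Lift the segment $[\pi_ex,\pi_ex+\xi]$ to this graph and use the second assertion of Lemma~\ref{lem:ball}.
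\end{proof}

\section{Convergence Results for General Targets}\label{sec:conv}

In this section $\nu_0,\nu_1$ have finite first moments and potentials $\phi_0,\phi_1$. We put $T_i=\nabla\phi_i$ and $u=\phi_1-\phi_0$.

\subsection{A Localized Duality Estimate}

Let $U$ be a connected component of $\{x\in D:u(x)>t\}$. It is open, and $u=t$ on $D\cap\partial U$. For almost every $x\in U$ we define the Fenchel gap relative to $U$, and its integral, by
\[
b(x)=\sup_{z\in U}\{\phi_0(x)+T_1(x)\cdot(z-x)-\phi_0(z)\}\ge0,\qquad E(U)=\int_Ub\,d\mu .
\]

\begin{lemma}\label{lem:dual}
We have
\[
E(U)\le\diam(U)\,W_1(\nu_0,\nu_1)\quad\text{and}\quad E(U)\le\sup_U(u-t)\;d_{TV}(\nu_0,\nu_1).
\]
\end{lemma}

\begin{proof}
The functions $\psi_i(y)=\sup_{z\in U}\{z\cdot y-\phi_i(z)\}$ are finite, because $\phi_i$ is bounded below. Put $g=\psi_0-\psi_1-t$. Since $u>t$ on $U$, we have $0\le g\le\sup_U(u-t)$. Both increments $\psi_i(y+v)-\psi_i(y)$ lie between $\inf_{z\in U}z\cdot v$ and $\sup_{z\in U}z\cdot v$. Hence $g$ is $\diam(U)$-Lipschitz.

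Let both potentials be differentiable at $x$. If $x\in U$, then $\psi_i(T_i(x))=x\cdot T_i(x)-\phi_i(x)$. It follows that
\[
g(T_1(x))=b(x)+u(x)-t,\qquad g(T_0(x))\le u(x)-t .
\]
If $x\in D\setminus U$, put $y=T_0(x)$. For each $z\in U$, the segment $[z,x]$ contains a point $z'\in D\cap\partial U$. The concave function $v\mapsto v\cdot y-\phi_0(v)$ is maximal at $x$, so
\[
z\cdot y-\phi_0(z)\le z'\cdot y-\phi_0(z')=z'\cdot y-\phi_1(z')+t\le\psi_1(y)+t .
\]
Thus $g(T_0(x))=0\le g(T_1(x))$.

Integrating over $D$ gives $E(U)\le\int g\,d(\nu_1-\nu_0)$, and both bounds follow.
\end{proof}

\subsection{Estimating Projections of Superlevel Sets}

We bound $E(U)$ from below one line at a time.

\begin{lemma}\label{lem:1d}
Let $f_0,f_1$ be convex and Lipschitz on $I=[0,l]$, and put $b_I(x)=\max_{z\in I}\{f_0(x)+f_1'(x)(z-x)-f_0(z)\}$. For every $\Lambda>0$,
\[
\int_I|f_1'-f_0'|\le2\Big(\Lambda\int_Ib_I\Big)^{1/2}+\sum_{i=0}^1\int_I(|f_i'|-\Lambda)_+ .
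\]
\end{lemma}

\begin{proof}
Let $F_i(y)=|\{x\in I:f_i'(x)\le y\}|$. Since the derivatives are monotone, we have $\int_I|f_1'-f_0'|=\int_\R|F_1-F_0|$ and
\[
b_I(x)=\int_x^l(f_1'(x)-f_0'(z))_+\,dz+\int_0^x(f_0'(z)-f_1'(x))_+\,dz .
\]
For almost every $y$, the set of pairs $x<z$ with $f_0'(z)<y<f_1'(x)$ is, up to a null set, the triangle $F_1(y)<x<z<F_0(y)$. The second integral gives the analogous triangle when $F_0(y)<F_1(y)$. By Fubini's theorem,
\[
\int_Ib_I=\frac12\int_\R(F_1-F_0)^2 .
\]
Now estimate $\int|F_1-F_0|$ by the Cauchy-Schwarz inequality on $[-\Lambda,\Lambda]$. For $y<-\Lambda$ bound the integrand by $F_0+F_1$, and for $y>\Lambda$ by $(l-F_0)+(l-F_1)$.
\end{proof}

\begin{proposition}\label{prop:shadow}
Suppose that $u\le0$ on at least half of $B_{2a}$. Let $t\ge0$, let $U$ be a component of $\{u>t\}$, and let $D'$ be open and convex with $B_{2a\sqrt n}\subset D'\subset D$. For $s>0$ and $|e|=1$, put
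\[
S=B_{2a}\cap\pi_e\big(\{x\in U\cap D':u(x)>t+s\}\big).
\]
Then, for every $\Lambda>0$ and with $C=C(n,m)$,
\begin{equation}\label{eq:shadow}
s|S|\le C\Big(\frac{\Lambda E(U)}s+\Theta(\Lambda)\Big),\qquad\Theta(\Lambda):=\sum_{i=0}^1\int_{D'}(|T_i|-\Lambda)_+\,d\mu .
\end{equation}
\end{proposition}

\begin{proof}
The function $w=(u-t)\mathbf 1_U$ is continuous and nonnegative on $D$. Put $\sigma=s/n$. Call a line \emph{bad} if the oscillation of $w$ on its intersection with $D'$ exceeds $\sigma$.

A bad line contains a compact segment $I\subset U\cap D'$ on which $u$ varies by at least $\sigma$: start at the higher of two points witnessing the oscillation, and stop when $w$ has first dropped by $\sigma$. For almost every line in a given direction, the potentials are differentiable almost everywhere on $I$, and $b_I\le b$ there. Lemma~\ref{lem:1d} and the inequality $2\sqrt X\le\sigma/2+2X/\sigma$ give
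\[
\sigma\le\frac{4\Lambda}\sigma\int_Ib+2\sum_{i=0}^1\int_I(|T_i|-\Lambda)_+ .
\]
Choose orthonormal coordinates with $e_1=e$. Let $\mathcal B_j\subset e_j^\perp$ be the open set parametrizing the bad lines parallel to $e_j$. Integrating over these lines and using $f_\mu\ge m$, we find that $s|\mathcal B_j|$ is bounded by the right side of~\eqref{eq:shadow}.

It remains to compare $S$ with the sets $\mathcal B_j$. Let $Z=B_{2a}\cap\{u\le0\}$, on which $w=0$. Given $(x_2,\dots,x_n)\in S$ and $z\in Z$, choose $x_1$ so that $x\in D'$ and $w(x)>s$. The points
\[
x^{(j)}=(z_1,\dots,z_j,x_{j+1},\dots,x_n),\qquad 0\le j\le n,
\]
lead from $x$ to $z$, and for $j\ge1$ they lie in $(-2a,2a)^n\subset D'$. At some step $w$ drops by more than $\sigma$. So, for some $j$,
\[
(z_1,\dots,z_{j-1},x_{j+1},\dots,x_n)\in\mathcal B_j .
\]
This condition does not involve $x_1$. It constrains $n-1$ of the $2n-1$ coordinates of $S\times Z$, and the others range in $(-2a,2a)$. Hence $|S||Z|\le(4a)^n\sum_j|\mathcal B_j|$. Since $|Z|\ge|B_{2a}|/2$, the proof is complete.
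\end{proof}

\subsection{Uniform Convergence Rates in $W_1$}

We can now prove the main result.

\begin{theorem}\label{thm:main}
In each of Cases I--III, any probability measures $\nu_0,\nu_1$ with $\|\nu_i\|_p\le M$ satisfy
\begin{equation}\label{eq:main}
\osc(\phi_1-\phi_0)\le CM^{1-\theta}\,W_1(\nu_0,\nu_1)^\theta .
\end{equation}
If $\Omega$ has the inner ball property and $p=n+1$, then~\eqref{eq:main} holds for every $\theta\in(0,\frac1{n+1})$, with $C$ depending also on $\theta$.
\end{theorem}

\begin{proof}
The last assertion is Case II applied with a smaller $p$. For the first, dilating the targets reduces us to $M=1$, and we may assume that $W:=W_1(\nu_0,\nu_1)>0$.

Add a constant to $\phi_1$ so that $0$ is a median of $u$ on $B_{2a}$ for Lebesgue measure. As the two targets can be exchanged, it suffices to show that $h\le CW^\theta$ whenever $x_0\in D$ and $h:=u(x_0)>0$. By Lemma~\ref{lem:path}(i), $h\le C$.

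For $0\le t<h$, let $U_t$ be the component of $\{u>t\}$ containing $x_0$, and put $\ell(t)=\diam U_t$. The function $\ell$ is nonincreasing, with values in $(0,2]$.

\emph{Part A: a large projection.} Let $t\ge0$, $s>0$ and $t+2s<h$. Put $r=c_0s^{1/\beta}$. We fix the constant $c_0$ so small that $r\le r_0$, and that $u$ oscillates by at most $s$ along the paths of Lemma~\ref{lem:path}(ii) with $|\xi|\le r$. We claim that for some $e$, the set $S$ of Proposition~\ref{prop:shadow}, with $U=U_t$ and $D'=D$, satisfies
\begin{equation}\label{eq:S}
|S|\ge c\,r^{n-2}\max\{r,\ell(t+2s)\}.
\end{equation}

Let $\delta=a\ell(t+2s)/4\le a/2$. The open connected set $U_{t+2s}$ is not contained in $\overline{B_\delta(x_0)}$. It therefore contains a path $\gamma\subset\overline{B_\delta(x_0)}$ from $x_0$ to a point $z_0$ with $|z_0-x_0|=\delta$.

Take a two-dimensional subspace containing $x_0$ and $z_0$. Among the lines $\R e$ in it, those with $|\pi_ex_0|\le a/2$ include a closed arc of length $2\arcsin(a/2)$. Those with $|\pi_e(z_0-x_0)|<a\delta/2$ form an open arc of the same length. So we can choose $e$ with
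\[
\pi_e\gamma\subset\overline{B_a},\qquad|\pi_e(z_0-x_0)|\ge a\delta/2 .
\]
For $x\in\gamma$ and $|\xi|<r$, we have $u>t+s$ along the path of Lemma~\ref{lem:path}(ii), so this path stays in $U_t$. Thus $S$ contains the open $r$-neighborhood of $\pi_e\gamma$ in $e^\perp$. This neighborhood contains a ball of radius $r$. Moreover, its slices orthogonal to $\pi_e(z_0-x_0)$ contain $(n-2)$-dimensional balls of radius $r$, over an interval of length at least $a\delta/2$. This proves~\eqref{eq:S}.

\emph{Part B: an inequality between diameters.} The moment bound gives $\Theta(\Lambda)\le2\Lambda^{1-p}$. In~\eqref{eq:shadow}, take $\Lambda$ to be a large constant times $(s|S|)^{-1/(p-1)}$, so that the last term is absorbed. This yields $E(U_t)\ge cs(s|S|)^q$. By Lemma~\ref{lem:dual} and~\eqref{eq:S},
\begin{equation}\label{eq:rec}
s^\chi\max\{s^{1/\beta},\ell(t+2s)\}^q\le C\,\ell(t)\,W,\qquad\chi:=1+q+\frac{q(n-2)}\beta .
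\end{equation}

\emph{Part C: summing over scales.} Define $\rho$ by $\rho^\beta=W^\theta$. By~\eqref{eq:exp},
\[
W=\rho^{\kappa+\beta-1}=\rho^{\beta\chi+q-1}.
\]
Partition $[0,h)$ into the intervals
\[
I_0=\{t:\ell(t)\le\rho\},\qquad I_j=\{t:2^{j-1}\rho<\ell(t)\le2^j\rho\},\quad j\ge1 .
\]
If $|I_j|>0$, apply~\eqref{eq:rec} with $s=|I_j|/3$ and with $t,t+2s\in I_j$. For $j=0$ we get $s^{\chi+q/\beta}\le C\rho^{\beta\chi+q}$, that is, $s\le C\rho^\beta$. For $j\ge1$ we get
\[
s^\chi\le C(2^j\rho)^{1-q}W=C2^{-j(q-1)}\rho^{\beta\chi}.
\]
Since $q>1$, we conclude that
\[
h=\sum_{j\ge0}|I_j|\le C\rho^\beta\sum_{j\ge0}2^{-j(q-1)/\chi}\le CW^\theta .\qedhere
\]
\end{proof}

The first inequality in~\eqref{eq:old} can also be strengthened on its own. The exponent below equals that of~\eqref{eq:old} in Case I, and is strictly larger in Cases II and III.

\begin{proposition}\label{prop:L1}
In Cases I--III, if $\|\nu_i\|_p\le1$ and both potentials have mean zero, then $\|u\|_\infty\le C\|u\|_{L^1(\Omega)}^{\beta/(\beta+\kappa)}$.
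\end{proposition}

\begin{proof}
By symmetry, consider $x_0$ with $h=u(x_0)>0$. Again $h\le C$. Choose $e$ with $\pi_ex_0=0$. By Lemma~\ref{lem:path}(ii), every line parallel to $e$ within $ch^{1/\beta}$ of the origin contains a point of $D$ where $u\ge h/2$. Such a line meets $D$ in a chord of length at least $a$. By Lemma~\ref{lem:path}(i), $u\ge h/4$ on a piece of this chord of length $ch^{1/\alpha}$. Hence $\|u\|_{L^1}\ge ch^{1+(n-1)/\beta+1/\alpha}=ch^{1+\kappa/\beta}$.
\end{proof}

\subsection{Convergence Rates for the Cutoff Approximation}

In Cases II and III the next bound is better than the one obtained by inserting $W_1=O(R^{1-p})$ into~\eqref{eq:main}.

\begin{theorem}\label{thm:cutoff}
In Cases I--III, let $\|\nu\|_p\le M$ and $R\ge2M$. Let $\nu_R$ be the normalized restriction of $\nu$ to any Borel set containing $B_R$, and put $\tau(R)=\int_{|y|\ge R}|y|\,d\nu$. Then
\[
\osc(\phi-\phi_R)\le CM\Big(\frac{\tau(R)}M\Big)^{\frac\beta{\beta+n-1}}\le CM\Big(\frac MR\Big)^\lambda .
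\]
If $\Omega$ has the inner ball property and $p=n+1$, the final bound holds for every $\lambda\in(0,1)$, with $C$ depending also on $\lambda$.
\end{theorem}

\begin{proof}
Markov's inequality gives $\nu(B_R)\ge1/2$, so $\nu_R\le2\nu$. Dilate so that $M=1/2$. Then Part A of the proof of Theorem~\ref{thm:main} applies to the pair $\nu,\nu_R$ in either order. Also
\[
R\,d_{TV}(\nu,\nu_R)\le\tau(R),\qquad\Theta(R)\le3\tau(R).
\]
With the same normalization of $u$, suppose that $\sup u>0$ and choose $x_0$ with $h=u(x_0)\ge\frac12\sup u$. Take $t=0$, $s=h/3$ and $\Lambda=R$. Then~\eqref{eq:S}, \eqref{eq:shadow} and the second bound of Lemma~\ref{lem:dual} give
\[
h^{1+(n-1)/\beta}\le Cs|S|\le C\big(R\,d_{TV}(\nu,\nu_R)+\Theta(R)\big)\le C\tau(R).
\]
This is the first inequality. The second follows from $\tau(R)\le M^pR^{1-p}$ and~\eqref{eq:exp}. For $p=n+1$, use Case II with a smaller $p$.
\end{proof}

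In Case III the bound is $C\tau(R)^{1/n}$ when $M=1$. Under the inner ball property this covers all log-concave targets, for which $\tau$ decays exponentially.

\subsection{Convergence of Inverse Potentials and of Maps}

The inverse potential is $\phi^*(y)=\max_{x\in\Omega}\{x\cdot y-\phi(x)\}$. For the maps, \cite{T} obtains almost everywhere convergence without a rate. A standard convexity argument supplies one.

\begin{corollary}\label{cor:maps}
For potentials of mean zero, the bounds of Theorems~\ref{thm:main} and~\ref{thm:cutoff} also hold for the difference of the inverse potentials in $L^\infty(\R^n)$. In the setting of Theorem~\ref{thm:cutoff}, for almost every $x\in D$,
\[
\sup_{y\in\partial\phi_R(x)}|y-\nabla\phi(x)|=O(R^{-\lambda/2}),
\]
with a constant depending on $x$ and $\nu$. The same holds for $\phi_R^*$ and $\phi^*$ almost everywhere in $\R^n$.
\end{corollary}

\begin{proof}
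By definition, $\|\phi_1^*-\phi_0^*\|_\infty\le\|\phi_1-\phi_0\|_\infty$. By Aleksandrov's theorem on second differentiability, for almost every $x$ there is $A$ such that $\phi(x+v)\le\phi(x)+\nabla\phi(x)\cdot v+A|v|^2$ for small $v$. For $y\in\partial\phi_R(x)$ it follows that
\[
(y-\nabla\phi(x))\cdot v\le A|v|^2+\osc(\phi-\phi_R).
\]
Maximize over $|v|=R^{-\lambda/2}$. The argument for $\phi^*$ is the same.
\end{proof}

\subsection{Interior Rates Under a First Moment}

The question of interior rates is raised at the end of~\cite[Section 4.4]{T}. Our argument gives them with no moment beyond the first.

\begin{theorem}\label{thm:int}
Let $\Omega$ be any convex body and let $K\subset D$ be compact. If $\|\nu_i\|_1\le1$ and $W=W_1(\nu_0,\nu_1)>0$, then
\[
\osc_K(\phi_1-\phi_0)\le C(n,\Omega,m,K)\,W^{1/n}\log(2+1/W).
\]
\end{theorem}

\begin{proof}
Choose $\eta\in(0,a/2)$ and an open convex set $D'$, with closure in $D$, that contains $B_{2a\sqrt n}$ and the $2\eta$-neighborhood of $K$. By~\eqref{eq:grad}, both potentials are $\Lambda$-Lipschitz on $D'$ for a constant $\Lambda$. Hence $\Theta(\Lambda)=0$.

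Follow the proof of Theorem~\ref{thm:main} with $x_0\in K$; the Lipschitz bound gives $h\le C$. In Part A take $\delta=\eta\,\ell(t+2s)/2$ and $r=c_0s\le\eta$, and use the segments $[x,x+\xi]\subset D'$ as paths. This proves~\eqref{eq:S} for the present $D'$. Proposition~\ref{prop:shadow} and Lemma~\ref{lem:dual} now give
\[
s^n\max\{s,\ell(t+2s)\}\le C\ell(t)W .
\]
Define the intervals $I_j$ of Part C with $\rho=W^{1/n}$. Each has length at most $C\rho$. Since $\ell\le2$, at most $C\log(2+1/W)$ of them are nonempty.
\end{proof}

If $f_\mu$ is bounded, the familiar pair $\phi_0=|x|$, $\phi_1=\max\{|x|,r\}$ has $W\le Cr^n$ and oscillation $r$ on $\overline{B_a}$ for $r\le a$. So the power $1/n$ cannot be increased.

\section{Optimality of the Rates}\label{sec:sharp}

In this section $f_\mu$ is also bounded above, and constants may depend on this bound. We assume that $\Omega$ is a polytope, and then set $k=1$, or that it has the inner ball property, and then set $k=2$. There are orthonormal coordinates $x=(x',x_n)$ centered at a boundary point, and $c_1\in(0,1)$, such that
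\begin{equation}\label{eq:geom}
\{|x'|^k/c_1\le x_n\le c_1\}\subset\Omega\subset\{x_n\ge c_1|x'|^k\}.
\end{equation}
For a polytope, take a vertex and an axis interior to both the tangent cone and its dual cone. (If these interiors were disjoint, separation would give $v\ne0$ in the dual cone with $-v$ in the cone, which is impossible.) Under the inner ball property, take a point of $\Omega$ farthest from the old origin. There $\Omega$ lies between two tangent balls.

\subsection{Cutting a Cone in Two Ways}

We cut a cone by two slightly different planes that remove equal masses. Tilting an affine piece at fixed mass is also the mechanism of examples for maps in~\cite{L,WW}.

\begin{lemma}\label{lem:cone}
Let $L>0$, $0<r^k\le d\le r\le c_1$ and $\Lambda=Lr/d$, and assume that $\Lambda^pr^{n-1}d=1$. Let $\Phi$ be convex and Lipschitz on $\Omega$. Suppose that $\Phi\ge L|x'|+g(x_n)$ for an affine function $g$, with equality when $x_n\le d$. Then there are targets $\nu_\pm$, with potentials $\phi_\pm$, such that $\|\nu_\pm\|_p\le\|\nabla\Phi\|_{L^p(\mu)}+C$ and
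\[
W_1(\nu_+,\nu_-)\le CLr^{n-1}d,\quad\|\phi_+-\phi_-\|_{L^1}\le CLr^nd,\quad\osc(\phi_+-\phi_-)\ge cLr .
\]
On the axis $x'=0$ we have $\phi_+=\Phi+\Lambda(d_+-x_n)_+$, where $cd\le d_+\le d$.
\end{lemma}

\begin{proof}
For $d_\pm\in(0,d]$, define the convex functions
\begin{align*}
\phi_\pm&=\max\big\{\Phi,\ g(x_n)+\Lambda(d_\pm-x_n)\pm Lx_1/2\big\}\\
&=\Phi+L\big(r(d_\pm-x_n)/d-|x'|\pm x_1/2\big)_+ ,
\end{align*}
and let $\nu_\pm=(\nabla\phi_\pm)_\#\mu$. The sets $V_\pm=\{\phi_\pm>\Phi\}$ lie in $\{|x'|<2r,\ 0\le x_n<d_\pm\}$. Thus $\mu(V_\pm)\le Cr^{n-1}d_\pm$. If both $d_\pm\ge c_2d$, then by~\eqref{eq:geom} and $r^k\le d$, both sets contain a cylinder
\begin{equation}\label{eq:cyl}
\{|x'|<c_3r,\ c_2d/4<x_n<c_2d/2\},\qquad c_3=c_3(c_1,c_2)>0 .
\end{equation}
Start with $d_\pm=d$, so that both masses are at least $cr^{n-1}d$. The masses depend continuously on $d_\pm$, so we may decrease one parameter until $\mu(V_+)=\mu(V_-)$. The upper bound on the masses shows that we still have $d_\pm\ge cd$.

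On the cylinder~\eqref{eq:cyl} we have $\partial_1(\phi_+-\phi_-)=L$, which gives the lower bound on the oscillation. On $V_\pm$ we have $0\le\phi_\pm-\Phi\le Lr$ and $|\nabla\phi_\pm-\nabla\Phi|\le3\Lambda$. These give the $L^1$ bound and the moment bound. Finally,
\[
\nu_\pm=(\nabla\Phi)_\#\big(\mu|_{\Omega\setminus(V_+\cup V_-)}\big)+(\nabla\Phi)_\#\big(\mu|_{V_\mp\setminus V_\pm}\big)+\mu(V_\pm)\,\delta_{y_\pm},
\]
where $|y_+-y_-|=L$. The first terms coincide. The second terms have equal masses and are supported in a common set of diameter $2L$, because $\Phi=L|x'|+g(x_n)$ on $V_+\cup V_-$. Therefore $W_1(\nu_+,\nu_-)\le3L\mu(V_+)$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:sharp}
Let $f_\mu$ be bounded above and below. In (i) and (ii), assume Case II, Case III, or Case I with $\Omega$ a polytope.
\begin{enumerate}
\item[(i)] The exponents in Theorem~\ref{thm:main} and Proposition~\ref{prop:L1} cannot be increased.
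\item[(ii)] For each large $R$ there is $\nu$ with $\|\nu\|_p\le1$ whose potential satisfies $\osc(\phi-\tilde\phi)\ge cR^{-\lambda}$, for the potential $\tilde\phi$ of every measure supported in $\overline{B_R}$. There is also a single absolutely continuous $\nu$, with finite $p$th moment, for which the lower bound $cR^{-\lambda}(\log R)^{-2-2\lambda}$ holds for all large $R$.
\item[(iii)] Let $1\le p\le n$ on a polytope, or $1\le p\le\frac{n+1}2$ under the inner ball property. There are pairs with $\|\nu_i\|_p\le1$ and $W_1(\nu_0,\nu_1)\to0$ for which $\osc(\phi_1-\phi_0)\ge c$.
\item[(iv)] Under the inner ball property with $p=n+1$, Theorem~\ref{thm:main} fails for $\theta=\frac1{n+1}$, and Theorem~\ref{thm:cutoff} fails for $\lambda=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to bound the moments by a constant, since the potentials can be divided by that constant.

(i) For small $r$, take $L=r^{\beta-1}$ and $d=r^{\kappa-n+1}$. By~\eqref{eq:exp}, $\Lambda=r^{-\kappa/p}$ and $\Lambda^pr^{n-1}d=1$. In Case III we have $L=1$ and $r^2\le d\le r$, and we take $\Phi=|x'|$. In Cases I and II we have $d=r^k$, and we take $\Phi=L\Psi_r$, where
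\[
\Psi_r(x)=\Big(|x'|+\frac{2r}{c_1}\Big(1-\frac{x_n}{r^k}\Big)\Big)_+ .
\]
If $x\in\Omega$ and $x_n=vr^k$ with $v\ge2$, then~\eqref{eq:geom} gives $|x'|\le rv/c_1$, so $\Psi_r(x)=0$. Hence $\Phi$ vanishes outside a set of measure $Cr^{n-1}d$, and $|\nabla\Phi|\le C\Lambda$.

In all three cases $\|\nabla\Phi\|_{L^p(\mu)}\le C$, and Lemma~\ref{lem:cone} gives
\begin{equation}\label{eq:lower}
W_1(\nu_+,\nu_-)\le Cr^{\kappa+\beta-1},\quad\|\phi_+-\phi_-\|_{L^1}\le Cr^{\kappa+\beta},\quad\osc(\phi_+-\phi_-)\ge cr^\beta .
\end{equation}
Subtracting the means changes the $L^1$ bound only by a constant factor. Now let $r\to0$.

(ii) Denote the function $\phi_+$ from (i) by $\varphi_\Lambda$. It is nonincreasing along the axis, with slope at most $-\Lambda$ on an initial segment of length $cd=c\Lambda^{-1-\lambda}$. Every admissible $\tilde\phi$ is $R$-Lipschitz. Taking $\Lambda$ to be a large constant times $R$ proves the first claim.

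For the second, take a large $j_0$ and put
\[
\phi=\tfrac12|x|^2+\sum_{j\ge j_0}j^{-2}\varphi_{2^j}.
\]
The series converges uniformly and in $W^{1,p}(D)$, so $\nu=(\nabla\phi)_\#\mu$ has a finite $p$th moment. By strong convexity $\nabla\phi$ has a Lipschitz inverse, so $\nu$ is absolutely continuous. Given a large $R$, let $j\ge j_0$ be least with $j^{-2}2^j\ge2R+1$. Then $2^j\le CR(\log R)^2$, and $\phi$ has slope at most $-2R$ on a segment of length $c2^{-j(1+\lambda)}$. The claim follows.

(iii) The construction in (i) remains valid for $p=n$ and $p=\frac{n+1}2$, respectively, with $\beta=0$ and $\kappa=n-1+k$. Since $\kappa>1$, \eqref{eq:lower} gives the claim. The same pairs serve for smaller $p$.

(iv) For $J\ge1$, take $\Phi=J^{-1/p}\sum_{j=1}^J\Psi_{2^{-j}}$ and $L=J^{1/q}=J^{n/(n+1)}$. The function $\Psi_{2^{-j}}$ is $C2^j$-Lipschitz and vanishes on $\Omega\cap\{x_n\ge2\cdot4^{-j}\}$. By~\eqref{eq:geom},
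\[
\int|\nabla\Phi|^pd\mu\le\frac CJ\int_0^1\min\{t^{-1/2},2^J\}^{n+1}\,t^{(n-1)/2}\,dt\le C .
\]
Put $d=Jr^2$, with $r\le c_1$ so small that $d\le\min\{r,4^{-J}\}$. Then $\Lambda^pr^{n-1}d=1$ and Lemma~\ref{lem:cone} applies. It gives
\[
\frac{\osc(\phi_+-\phi_-)^{n+1}}{W_1(\nu_+,\nu_-)}\ge cJ^{\,n-1-\frac n{n+1}} .
\]
The argument in (ii), with $R$ a small constant times $\Lambda=L/(Jr)$, gives
\[
R\,\osc(\phi_+-\tilde\phi)\ge c\Lambda^2d=cJ^{\frac{n-1}{n+1}},
\]
and $R\to\infty$ as $r\to0$. Both lower bounds tend to infinity with $J$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For the quadratic cost, we have found the optimal exponents for uniform stability of Brenier potentials under a $p$th moment bound, on polytopes and on convex bodies with the inner ball property. By Theorems~\ref{thm:cutoff} and~\ref{thm:sharp}(ii), no approximation supported in a ball of radius $R$ has a better worst-case exponent than the plain cutoff.

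On other convex bodies the bounds of Case I hold but need not be the best possible. We have not decided whether the logarithm in Theorem~\ref{thm:int} is necessary, and we do not claim that the rate for maps in Corollary~\ref{cor:maps} is optimal.

\end{document}
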